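\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,bm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bA}{\bm{A}}
\newcommand{\bB}{\bm{B}}
\newcommand{\bX}{\bm{X}}
\newcommand{\bI}{\bm{I}}
\newcommand{\bG}{\bm{\Gamma}}
\newcommand{\bg}{\bm{\gamma}}
\newcommand{\bb}{\bm{b}}
\newcommand{\bc}{\bm{c}}
\newcommand{\bs}{\bm{s}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\by}{\bm{y}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bzero}{\bm{0}}
\newcommand{\tg}{\tilde{g}}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}
\renewcommand{\labelenumi}{(\arabic{enumi})}

\title{A Short Proof of the Convexity Characterization of Variational
  Inference for Sparse Linear Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Bayesian inference in sparse linear models can be approximated by replacing
each potential with a Gaussian-form lower bound, then optimizing the widths of
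these bounds. Seeger and Nickisch proved that this problem is convex if all
potentials are log-concave, and that the condition is necessary in general. We
give a short, self-contained proof of their theorem, in which nothing is
differentiated. One substitution turns the dual function of a log-concave
potential into a supremum of convex functions. Cramer's rule reduces the log
determinant in the criterion to least squares terms, of a kind which has to be
treated anyway. The smoothness and strict convexity assumptions of the original
statement are not needed.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A sparse linear model combines noisy linear measurements of a signal with a
heavy-tailed prior on its filter responses. If the prior potentials are
log-concave, then maximum {\it a posteriori} (MAP) estimation is plainly a
convex problem. Tasks such as experimental design call for posterior
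covariances as well, and these have to be approximated. A widely used
variational relaxation \cite{Jaakkola,Girolami,Palmer} bounds each potential
from below by a Gaussian function, choosing the widths so as to maximize the
resulting bound on the partition function.

Seeger and Nickisch \cite[Theorem~3]{SN} (see also \cite{NS}) discovered that
the condition for this relaxation to be convex is the same as for MAP
estimation. Their theorem is the reason why double loop algorithms
\cite{SN,Papandreou} aim at a global optimum for log-concave models. Its proof
rests on two computations. The Hessian of a log determinant is shown to be
positive semidefinite by way of a matrix inequality. The dual function of each
potential is analyzed by following a maximizer with the implicit function
theorem.

We show that both computations can be dropped. The criterion
(Section~\ref{sec:model}) consists of a log determinant, a least squares term,
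and the dual functions. The first of these can be written in terms of
quantities like the second (Section~\ref{sec:gauss}). For the third, it is
enough to measure the argument of a potential in units of the variational
parameter (Section~\ref{sec:main}). Apart from linear algebra, we use only the
most basic rules for convex functions, and no result of \cite{SN} is assumed.
Other ways to shorten parts of the original proof are compared with ours in
Section~\ref{sec:compare}.

\section{Sparse Linear Models. The Variational Criterion}
\label{sec:model}

We adopt the notation of \cite{SN}. Given $\bX\in\R^{m\times n}$,
$\bB\in\R^{q\times n}$, $\by\in\R^m$ and $\sigma>0$, the posterior of
$\bu\in\R^n$ is
\[
  P(\bu|\by) = Z^{-1} N(\by|\bX\bu,\sigma^2\bI)
  \prod\nolimits_{i=1}^q t_i(s_i),\quad \bs=\bB\bu.
\]
Throughout, the potentials $t_i>0$ are {\em super-Gaussian}. This means that
for some $b_i\in\R$,
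\[
  \tg_i(s) := \log t_i(s) - b_i s = g_i(s^2),
\]
where $g_i:[0,\infty)\to\R$ is convex and strictly decreasing.

\subsection{Gaussian-Form Lower Bounds}
\label{sec:bounds}

The {\em dual function} of $t_i$ is
\begin{equation}\label{eq:dual}
  h_i(\gamma) := \sup_{x\ge 0}\bigl( -x/\gamma - 2 g_i(x) \bigr)
  \in(-\infty,\infty],\quad \gamma>0.
\end{equation}
As is well known \cite{Palmer}, the potential can be recovered from it:
\begin{equation}\label{eq:tight}
  -2\tg_i(s) = \min_{\gamma>0}\bigl( s^2/\gamma + h_i(\gamma) \bigr),\quad s>0.
\end{equation}
Here, ``$\le$'' follows by taking $x=s^2$ in (\ref{eq:dual}). For equality,
take a supporting line of $g_i$ at $s^2$. Its slope is negative, say
$-1/(2\gamma)$, and for this $\gamma$ the supremum in (\ref{eq:dual}) is
attained at $x=s^2$. In particular, each $h_i$ is finite somewhere.

For $\bg\succ\bzero$ (all $\gamma_i>0$), let $\bG:=\diag\bg$,
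$h(\bg):=\sum_i h_i(\gamma_i)$, and
\[
  \bA := \sigma^{-2}\bX^T\bX + \bB^T\bG^{-1}\bB,\quad
  \bc := \sigma^{-2}\bX^T\by + \bB^T\bb.
\]
As in \cite{SN}, only models with positive definite $\bA$ are considered.
Replacing each $t_i(s_i)$ by its lower bound
$e^{b_i s_i - s_i^2/(2\gamma_i) - h_i(\gamma_i)/2}$ yields a Gaussian
approximation $Q(\bu|\by)$ with covariance $\bA^{-1}$, along with the bound
$Z\ge (2\pi)^{(n-m)/2}\sigma^{-m} e^{-\phi(\bg)/2}$, where
\begin{equation}\label{eq:phi}
\begin{split}
  \phi(\bg) & := h(\bg) + \log|\bA| + \min_{\bu}\bigl(
  \sigma^{-2}\|\by-\bX\bu\|^2 + \bs^T\bG^{-1}\bs - 2\bb^T\bs \bigr) \\
  & \phantom{:}= h(\bg) + \log|\bA| - \bc^T\bA^{-1}\bc + \sigma^{-2}\|\by\|^2.
\end{split}
\end{equation}
The second line is obtained by completing the square. Variational inference is
the minimization of $\phi$. All convexity statements in $\bg$ refer to the set
$\bg\succ\bzero$ (for its boundary, see Appendix~\ref{app:details}).

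\section{Convexity of the Variational Criterion}
\label{sec:convex}

In this section, we first deal with the terms of (\ref{eq:phi}) which contain
$\bA$, then prove the characterization. Three standard rules
\cite[Sect.~3.1--3.2]{Boyd} will be used.
\begin{itemize}
\item[(a)]
  A pointwise supremum of convex functions is convex.
\item[(b)]
  $s^2/\gamma$ is jointly convex in $s\in\R$, $\gamma>0$. Indeed, it equals
  $\sup_w (2ws-\gamma w^2)$.
\item[(c)]
  If $F(x,z)$ is jointly convex and attains its minimum over $z$ for each $x$,
  then $\min_z F(x,z)$ is convex in $x$. Indeed, at a convex combination of two
  points $x$, we may plug in the same combination of their minimizers.
\end{itemize}

\subsection{The Gaussian Terms}
\label{sec:gauss}

\begin{theorem}\label{th:gauss}
Both $-\bc^T\bA^{-1}\bc$ and $\log|\bA|$ are convex functions of $\bg$.
\end{theorem}
{\em Proof}. Let $\bA_k$ be the leading $k\times k$ block of $\bA$. For any
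$\bv\in\R^k$,
\begin{equation}\label{eq:quad}
  -\bv^T\bA_k^{-1}\bv = \min_{\bz\in\R^k}\bigl( \bz^T\bA_k\bz - 2\bv^T\bz \bigr).
\end{equation}
If $\bu\in\R^n$ is $\bz$ padded with zeros and $\bs=\bB\bu$, then
$\bz^T\bA_k\bz = \sigma^{-2}\|\bX\bu\|^2 + \sum_i s_i^2/\gamma_i$, which is
jointly convex in $(\bz,\bg)$ by (b). By (c), $\bv^T\bA_k^{-1}\bv$ is concave
in $\bg$. The choice $k=n$, $\bv=\bc$ gives the first claim. Choosing the last
unit vector for $\bv$, we see that $(\bA_k^{-1})_{kk}$ is positive and concave,
so its negative logarithm is convex. By Cramer's rule,
$(\bA_k^{-1})_{kk}=|\bA_{k-1}|/|\bA_k|$, where $|\bA_0|:=1$. Therefore,
\begin{equation}\label{eq:chain}
  \log|\bA| = -\sum\nolimits_{k=1}^n \log\,(\bA_k^{-1})_{kk}
\end{equation}
is convex. \hfill$\Box$

\medskip
The argument has a statistical reading. Variances under $Q$ are concave in
$\bg$. This includes $(\bA_k^{-1})_{kk}$, the variance of $u_k$ given
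$u_{k+1},\dots,u_n$, and (\ref{eq:chain}) is the chain rule for the entropy of
$Q$. Both ingredients are classical. The first is a form of the concavity of
effective resistances and parallel sums \cite{Shannon,Anderson}, the second is
a familiar source of determinant inequalities \cite{Cover}. Rules (b) and (c)
are applied to the least squares term in \cite[Theorem~2]{SN}, and the
concavity of $\bv^T\bA^{-1}\bv$ is derived in the same way in
\cite[Appendix~A.1]{SN} for another purpose. Our observation is that this step
already settles $\log|\bA|$.

\subsection{The Characterization}
\label{sec:main}

The following is Theorem~3 of \cite{SN}, with its differentiability and strict
convexity assumptions removed, and with $\bB$ arbitrary in the last claim.

\begin{theorem}\label{th:main}
Let $t_1,\dots,t_q$ be super-Gaussian potentials.
\begin{enumerate}
\item
  $h_i$ is convex if and only if $\tg_i$ is concave on $(0,\infty)$.
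\item
  If all $\tg_i$ are concave on $(0,\infty)$, then $\phi$ is convex for all
  $\bX$, $\bB$, $\by$. Otherwise, $h$ is not convex, and for every $\bB$ there
  are $\bX$, $\by$ for which $\phi$ is not convex.
\end{enumerate}
\end{theorem}
{\em Proof}. For part (1), substitute $x=(\gamma w)^2$ in (\ref{eq:dual}):
\begin{equation}\label{eq:subst}
  h_i(\gamma) = \sup_{w\ge 0}\bigl( -\gamma w^2 - 2\tg_i(\gamma w) \bigr).
\end{equation}
If $\tg_i$ is concave on $(0,\infty)$, the bracket is convex in $\gamma$ for
each $w>0$, and it is constant for $w=0$. Hence, $h_i$ is convex by (a).
Conversely, if $h_i$ is convex, the bracket in (\ref{eq:tight}) is jointly
convex in $(s,\gamma)$ by (b), so that $-2\tg_i$ is convex on $(0,\infty)$ by
(c).

For part (2), if all $\tg_i$ are concave, then every term in the second line of
(\ref{eq:phi}) is convex, by part (1) and Theorem~\ref{th:gauss}. Otherwise,
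some $h_i$ is not convex. Neither is $h$, as we see by fixing each other
$\gamma_j$ at a point where $h_j$ is finite. Given $\bB$, choose $\by=\bzero$
and $\bX=\sigma\sqrt{\kappa}\,\bI$, $\kappa>0$. Then, $\bc=\bB^T\bb$ does not
depend on $\kappa$, and $\bA=\kappa\bI+\bB^T\bG^{-1}\bB$. For each fixed $\bg$,
we have $\bA/\kappa\to\bI$ and $\bA^{-1}\to\bzero$ as $\kappa\to\infty$, so
that
\[
  \phi(\bg) - n\log\kappa = h(\bg) + \log|\bA/\kappa| - \bc^T\bA^{-1}\bc
  \;\to\; h(\bg).
\]
A pointwise limit of convex functions is convex. Therefore, $\phi$ is not
convex once $\kappa$ is large enough. \hfill$\Box$

\medskip
The key step is (\ref{eq:subst}). For fixed $x$, the bracket in
(\ref{eq:dual}) is {\em concave} in $\gamma$, which is of no use under a
supremum. Holding $w=\sqrt{x}/\gamma$ fixed instead leaves the supremum
unchanged, but makes the offending term linear. We are not aware of an earlier
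proof of part (1) along these lines. The representation (\ref{eq:tight}) itself
also underlies half-quadratic regularization \cite{Geman}, whose convexity
properties are studied by Idier \cite{Idier}. Passing from a convex dual
function to a convex penalty by rule (c) is routine for variational forms of
sparsity penalties \cite{Micchelli,Bach}. The idea of letting $\bX$ grow is
taken from \cite[Appendix~A.2]{SN}, where it is applied to derivatives for
$n=1$.

As an illustration, consider the Laplace potential $t(s)=e^{-\tau|s|}$. The
bracket in (\ref{eq:subst}) is $\gamma(2\tau w-w^2)$, whence
$h(\gamma)=\tau^2\gamma$. The Huber potential has $\tg(s)=-s^2/2$ for
$|s|\le\tau$ and $\tg(s)=\tau^2/2-\tau|s|$ otherwise, with
$h(\gamma)=\tau^2\max\{\gamma-1,0\}$. It is covered by Theorem~\ref{th:main},
although $g$ is not strictly convex and $\tg$ is not twice differentiable. For
Student's t potentials, $\tg$ is strictly convex for large $s$, and the
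negative half of the theorem applies.

\section{Comparison with Other Arguments}
\label{sec:compare}

In this section, we list what other routes to the theorem require. Nothing said
here is used above.

For the dual functions, the proof in \cite[Appendix~A.2]{SN} first isolates a
threshold below which the maximizer $x_*(\gamma)$ in (\ref{eq:dual}) is zero.
Above the threshold, it shows that $x_*(\gamma)$ is differentiable, by the
implicit function theorem, and that it is increasing. It then expresses $h_i'$
through $\tg_i'$ and compares their monotonicity. Formula (\ref{eq:subst})
replaces these steps. Since it makes no reference to a maximizer, the
assumptions which serve to make $x_*(\gamma)$ unique and smooth disappear.

For $\log|\bA|$, the proof in \cite[Appendix~A.1]{SN} computes the second
differential and bounds it by means of $\bB\bA^{-1}\bB^T\preceq\bG$. Three known
techniques avoid this computation.
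\begin{itemize}
\item
  By Pr\'ekopa's theorem \cite{Prekopa}, marginals of log-concave functions are
  log-concave. Together with (b), it can be applied to the Gaussian integral
  over $\bu$ from which (\ref{eq:phi}) arises.\footnote{
    We recall this argument being attributed to M.~Opper, but have not been
    able to confirm the attribution.}
  This is brief, but rests on a result deeper than the one to be proved.
\item
  By the Cauchy--Binet formula, $|\bA|$ is a polynomial in the $1/\gamma_i$
  with nonnegative coefficients, and sums of log-convex functions are
  log-convex by H\"older's inequality. This device is familiar from work on the
  Brascamp--Lieb inequality \cite{Barthe}. It also permits other log-convex
  weights than $1/\gamma_i$, but leaves the least squares term to a separate
  argument.
\item
  Challis and Barber \cite{Challis} relate the relaxation to the Gaussian
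  Kullback--Leibler bound, which they show to be concave in the mean and a
  Cholesky factor of the covariance. In this parameterization, $\log|\bA|$
  becomes the minimum of a jointly convex function, at the price of a matrix
  variable and a variational formula for the determinant.
\end{itemize}
Each of these brings in a further tool, whereas (\ref{eq:chain}) reuses the
argument for the least squares term. Moreover, they are substitutes for
Theorem~\ref{th:gauss} only, and leave part (1) of Theorem~\ref{th:main} to be
proved.

\section{Discussion}
\label{sec:discuss}

We have derived the convexity characterization of Seeger and Nickisch from two
identities, (\ref{eq:chain}) and (\ref{eq:subst}), and the joint convexity of
$s^2/\gamma$. The latter does double duty. Minimizing over the signal takes
care of the Gaussian terms, and minimizing over the width shows that
log-concavity is necessary. The further concavity properties of $\log|\bA|$ in
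\cite[Theorem~1]{SN} matter for the design of algorithms, but play no role in
the characterization and are not treated here.

As in \cite{SN}, necessity refers to the family of all designs. For one
particular $\bX$, the curvature of the Gaussian terms might make up for a mild
lack of convexity in $h$. It would be useful to have conditions for this which
can be checked at large scale.

\appendix

\section{Details on the Statement}
\label{app:details}

In this section, we match Theorem~\ref{th:main} with the wording of
\cite[Theorem~3]{SN}.

\paragraph{Assumptions.}
In \cite{SN}, $g_i$ is convex and decreasing on $[0,\infty)$ by the definition
of super-Gaussianity, and the theorem adds strict convexity on $(0,\infty)$.
Such a function is strictly decreasing, so our setting applies. The negative
claims are made there under the assumption that $\tg_i''(s)>0$ for some $s>0$,
which implies that $\tg_i$ is not concave on $(0,\infty)$.

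\paragraph{Failure of convexity at a point.}
The conclusion in \cite{SN} is that $h_i$ fails to be convex {\em at some}
$\gamma_i>0$. Since $h_i$ is nondecreasing by (\ref{eq:dual}), any violation of
convexity takes place on an interval where $h_i$ is finite. A function which is
convex near each point of an interval is convex on it. Hence, a non-convex
$h_i$ has a point in no neighbourhood of which it is convex.

\paragraph{Boundary values.}
The variational problem is posed over $\bg\succeq\bzero$ in \cite{SN}, with
boundary values understood as limits. On $\bg\succ\bzero$, $\phi$ is lower
semicontinuous, as each $h_i$ is a supremum of continuous functions. If it is
convex there, taking lower limits extends it to a convex function on
$\bg\succeq\bzero$ \cite[Sect.~7]{Rockafellar}. If it is not, no extension is
convex.

\paragraph{Log-concavity and MAP estimation.}
Let the potentials be continuous at zero, as they are in \cite{SN}, where $g_i$
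is closed. Since $\tg_i(s)=\tg_i(|s|)$ decreases in $|s|$, it is concave on
$(0,\infty)$ if and only if $t_i$ is log-concave on $\R$. If this holds for all
$i$, the MAP criterion $\sigma^{-2}\|\by-\bX\bu\|^2-2\sum_i\log t_i(s_i)$ is
convex. Conversely, let $m=n=1$, let $\bB$ be the $i$-th unit vector, and send
$\bX\to 0$. The criterion tends to $-2\log t_i(u)$ plus a constant, so it can
be convex for all designs only if $t_i$ is log-concave. Thus, the conditions
for MAP estimation and for variational inference coincide.

\end{document}
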